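# Multi-Period Mean-Variance Portfolio Selection with an Unknown Exit Distribution: Sharp Guarantees When Sharpe Ratios Are Bounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multi-period mean-variance investment with serially correlated returns when the distribution of the exit time is unknown. The number of periods is finite, and conditional Sharpe ratios over the remaining periods are at most $S$. First, we construct an explicit strategy that uses no information about the exit time. If interest is zero, or wealth is measured in present value, it earns at least the fraction $1/(1+S^2)$ of the optimal mean-variance gain for every nonanticipating exit time simultaneously. We show that this constant and the accompanying frontier bound cannot be improved. Next, for nominal wealth with deterministic interest and an independent exit time, we find the exact threshold below which a positive fraction can be guaranteed in all such markets, and we determine that fraction within a factor of eight. Finally, at zero interest, we show that the exact worst-case fraction for the myopic strategy is $1/(1+2S^2)$. A numerical example illustrates the construction.

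## 1. Introduction

The mean-variance model of Markowitz [1] was solved in a multi-period market by Li and Ng [2]. Guo and Hu [3] added an uncertain exit time, and Xu and Li [4] added serial correlation. Zhang and Li [5, Theorems 4.2 and 5.1] treated both features together. For an exogenous exit time with a known distribution, they obtained the optimal strategy and the efficient frontier from backward recursions driven by the exit probabilities.

Later work has enlarged this model considerably. Wu et al. [6] let the exit probability depend on the market state, Yi et al. [7] gave a mean-field formulation, and Keykhaei [8] studied regime switching. Deng and Zou [9] solved discrete-time quadratic hedging with arbitrary adapted weights, which covers general random horizons. Kharroubi et al. [10] treated a random horizon in continuous time, and Černý and Czichowsky [11] found minimal conditions for the fixed-horizon problem. In all of these papers, the horizon or its law is an input to the strategy.

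However, an investor exits only once and can hardly estimate that law. Under serial correlation the law matters, because a hedge that helps at a late date may be a pure loss at an early one. Huang et al. [12] dealt with ambiguity about the exit time through worst-case CVaR. Horizon-unbiased and forward utilities [13–15] remove the dependence on the horizon by changing the investor's preferences. Cvitanić et al. [16] and Eccles and Lee [17] evaluated the cost of short-sighted behavior in particular models. We know of no result that says how much of the mean-variance optimum can be secured in a general market without knowing the exit law.

This paper removes the known-distribution hypothesis of [5] and determines the cost of removing it. Suppose that conditional Sharpe ratios over the remaining periods are at most $S$, and put $K=1+S^2$. Gains are measured relative to holding the riskless asset.

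1. At zero interest, or in present values, one explicit strategy earns at least $1/K$ of the optimal gain for every nonanticipating exit time, including market-dependent ones. The constant is best possible (Theorems 4.1 and 4.3).
2. In the model of [5], with nominal wealth and an independent exit time, the guarantee is $(1-\delta)/((1+\delta)\beta K)$ provided $\delta<1$. Here $\beta$ and $\delta$ measure the variation of the riskless account. This is optimal within a factor of eight, and no positive guarantee holds over all markets when $\delta\ge1$ (Theorems 4.2 and 4.3).
3. At zero interest, the exact constant for the myopic strategy is $1/(2K-1)$ (Theorem 5.1).

Sharpness here refers to the worst case over markets. Some bound on Sharpe ratios is necessary for such guarantees, since $1/K\to0$.

We use several known tools: the opportunity process and weighted regressions of Černý and Kallsen [18, 19], the Hansen–Jagannathan bound [20], the evaluation of a policy through a dual bound as in Haugh et al. [21], and the Diaz–Metcalf proof of the Kantorovich inequality [22]. Our weights define a quadratic forward criterion in the spirit of [13–15]. The new step is to confine these weights to a fixed interval, which makes the forward strategy comparable with the optimum of every exit scenario.

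Section 2 sets up the model and an auxiliary problem, which Section 3 solves. Section 4 gives the strategy, its frontier and the matching impossibility results. Section 5 treats myopic strategies and partially known distributions. Section 6 contains an example, and Section 7 concludes.

## 2. Modeling

Market information is a filtration $(\mathcal F_t)_{t=0}^T$ with $\mathcal F_0$ trivial, and $E_t$ denotes expectation given $\mathcal F_t$. The riskless gross return $r_t^0>0$ is deterministic. The vector $R_t$ of excess returns of $n$ risky assets is $\mathcal F_{t+1}$-measurable, with $E_t|R_t|^2<\infty$. Its law may depend on the whole past. If $u_t$ is the vector of amounts held in the risky assets, wealth satisfies $x_{t+1}=r_t^0x_t+R_t'u_t$. With $B_t=\prod_{j<t}r_j^0$ and $v_t=u_t/B_{t+1}$, we have

$$x_t=B_t(x_0+g_t),\qquad g_t=\sum_{j<t}R_j'v_j. \tag{2.1}$$

**Definition 2.1.** An *exit scenario* consists of a filtration $\mathcal G_t\supseteq\mathcal F_t$ and a $\mathcal G$-stopping time $\tau\in\{1,\dots,T\}$, such that $E[X\mid\mathcal G_t]=E_t[X]$ for every bounded $\mathcal F_T$-measurable $X$.

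The last condition is what we mean by nonanticipating: the exit mechanism reveals nothing about future returns. Examples are all stopping times of the market, and exits whose hazard depends on past returns. Another is the *independent scenario*, in which $\tau$ is independent of $\mathcal F_T$ and $\mathcal G_t=\mathcal F_t\vee\sigma(\tau)$.

For risk aversion $\omega>0$, the original problem is

$$P(\omega):\qquad \max_u\ J_\tau(u),\qquad J_\tau(u)=E(x_\tau)-\omega\operatorname{Var}(x_\tau). \tag{2.2}$$

An *informed* strategy is $\mathcal G$-adapted, has $E(g_\tau^2)<\infty$, and may be chosen with knowledge of the scenario. An *uninformed* strategy is $\mathcal F$-adapted, has square-integrable gains, and is the same in every scenario. Define

$$\Gamma_\tau(u)=J_\tau(u)-J_\tau(0),\qquad \Gamma_\tau^*=\sup_u\Gamma_\tau(u),\qquad s_\tau=\sup_u\frac{E(g_\tau)}{\sqrt{\operatorname{Var}(g_\tau)}}, \tag{2.3}$$

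where the suprema run over informed strategies and $0/0=0$. A subscript $t$ refers to $\tau\equiv t$ with $\mathcal G=\mathcal F$. In the independent scenario the informed investor is told $\tau$ at time 0, so $\Gamma_\tau^*$ is at least the optimal gain in [5].

Optimizing over multiples of a strategy gives $\inf_uE(1-g_\tau)^2=1/(1+s_\tau^2)$. At zero interest, that is, when $r_t^0\equiv1$, it also gives $\Gamma_\tau^*=s_\tau^2/(4\omega)$ and the efficient frontier

$$\operatorname{Var}(x_\tau)=\frac{(E(x_\tau)-x_0)^2}{s_\tau^2}. \tag{2.4}$$

By (2.1), the problem for the present value $x_\tau/B_\tau$ is the zero-interest problem.

For an $\mathcal F_{t+1}$-measurable weight $0\le H\le1$, let

$$a_t(H)=E_t[HR_tR_t']^{+}E_t[HR_t],\qquad \Phi_t(H)=E_t\big[H(1-R_t'a_t(H))^2\big], \tag{2.5}$$

where $+$ denotes the Moore–Penrose inverse. The opportunity process [18, 19] is given by $L_T=1$ and $L_t=\Phi_t(L_{t+1})$. By Lemma 3.1 below, $L_t=\min_u E_t(1-g_T+g_t)^2$. Hence $1/L_t-1$ is the largest squared conditional Sharpe ratio available from $t$ to $T$. The following assumption is in force throughout.

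**Assumption 2.2.** For a constant $K=1+S^2$, we have $L_t\ge1/K$ almost surely for all $t$.

It holds with $K=(1+h^2)^T$ if one-period conditional Sharpe ratios are at most $h$, which is the nondegeneracy condition of Schweizer [23].

We approach all exit scenarios through a single auxiliary problem,

$$A(H_T):\qquad \min_u\ E\big[H_T(1-g_T)^2\big], \tag{2.6}$$

whose terminal weight $H_T$ we are free to design.

## 3. Analytical Solution of the Auxiliary Problem

We begin with the standard facts on weighted regression.

**Lemma 3.1.** *Let $a=a_t(H)$. Then*

$$E_t[H(1-R_t'a)R_t]=0,\qquad E_t[H(1-R_t'a)]=\Phi_t(H), \tag{3.1}$$

*and, for $\mathcal F_t$-measurable $y$ and $v$,*

$$E_t[H(y-R_t'v)^2]=\Phi_t(H)y^2+E_t\big[H(R_t'(v-ya))^2\big]. \tag{3.2}$$

*In particular, $\Phi_t$ is monotone and positively homogeneous, and $\Phi_t(1)\le1$. The identities also hold conditionally on $\mathcal G_t$, for $\mathcal G_t$-measurable $y$ and $v$.*

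*Proof.* If $c'E_t[HR_tR_t']c=0$, then $c'E_t[HR_t]=0$. Thus $E_t[HR_t]$ lies in the range of $E_t[HR_tR_t']$, which gives the first identity. The other two follow by expanding the squares. By (3.2), $\Phi_t(H)=\min_vE_t[H(1-R_t'v)^2]$, which gives the stated properties. Finally, by Definition 2.1, the conditional moments involved are the same under $\mathcal G_t$. □

By (3.2), $E[L_{t+1}g_{t+1}^2\mid\mathcal G_t]\ge L_tg_t^2$. Every strategy therefore satisfies

$$E(g_t^2)\le K\,E(g_T^2),\qquad t=0,\dots,T. \tag{3.3}$$

The next lemma constructs the weight forward in time, starting from the smallest value that Assumption 2.2 allows.

**Lemma 3.2.** *Set $H_0=1/K$ and*

$$H_{t+1}=\frac{1-\alpha_t}{K}+\alpha_tL_{t+1}, \tag{3.4}$$

*where $\alpha_t$ is the smallest $\alpha\in[0,1]$ such that $\Phi_t\big((1-\alpha)/K+\alpha L_{t+1}\big)=H_t$. Then $\alpha_t$ exists and is $\mathcal F_t$-measurable, and*

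$$\frac1K\le H_t\le L_t\le1,\qquad H_t=\Phi_t(H_{t+1}). \tag{3.5}$$

*Proof.* We argue by induction. The bounds hold at time 0, so suppose that they hold at time $t$. Put

$$q_0(a)=\frac1KE_t(1-R_t'a)^2,\qquad q_1(a)=E_t[L_{t+1}(1-R_t'a)^2].$$

These are quadratic polynomials with $\mathcal F_t$-measurable coefficients, and almost surely $q_0\le q_1\le Kq_0$. The left side of the equation for $\alpha$ is

$$f(\alpha)=\min_a\,\big[(1-\alpha)q_0(a)+\alpha q_1(a)\big].$$

For $\alpha\le\tilde\alpha$, the bounds on $q_1$ give

$$f(\alpha)\le f(\tilde\alpha)\le\big(1+K(\tilde\alpha-\alpha)\big)f(\alpha).$$

So $f$ is continuous and nondecreasing. Moreover,

$$f(0)=\frac{\Phi_t(1)}K\le\frac1K\le H_t\le L_t=f(1).$$

A smallest root $\alpha_t$ therefore exists. It is measurable because $\{\alpha_t\le c\}=\{f(c)\ge H_t\}$ for $c\in[0,1]$. Thus $\Phi_t(H_{t+1})=f(\alpha_t)=H_t$, and (3.4) gives the bounds at time $t+1$. □

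Define

$$Y_0=1,\qquad Y_{t+1}=Y_t\big(1-R_t'a_t(H_{t+1})\big). \tag{3.6}$$

By (3.2) and (3.5), the gain $1-Y$ solves $A(H_T)$. Our central estimate compares this one process with the optimum of an arbitrary scenario.

**Theorem 3.3.** *The process $Y$ is square integrable. In every exit scenario, $s_\tau^2\le K-1$ and*

$$1-E(Y_\tau^2)\ge\frac{s_\tau^2}{K}. \tag{3.7}$$

*Proof.* Let $Z_t=KH_tY_t$, so that $Z_0=1$. Lemma 3.1 and (3.5) give

$$E[Z_{t+1}\mid\mathcal G_t]=Z_t,\qquad E[Z_{t+1}R_t\mid\mathcal G_t]=0,\qquad E[Z_{t+1}Y_{t+1}\mid\mathcal G_t]=Z_tY_t. \tag{3.8}$$

Since $ZY\ge0$, we have $E(Z_tY_t)=1$. Since $Y_t^2\le Z_tY_t$ and $Z_t^2\le KZ_tY_t$, both $Y$ and $Z$ are square integrable. Optional stopping now yields

$$E(Z_\tau)=E(Z_\tau Y_\tau)=1,\qquad E(Z_\tau^2)\le K.$$

Take any informed strategy and set its positions to zero from time $\tau$ on. Then $g_T=g_\tau$, so every $g_t$ is square integrable by (3.3). By (3.8), $Zg$ is a martingale, and hence $E(Z_\tau g_\tau)=0$. It follows that $E(g_\tau)=-\operatorname{Cov}(Z_\tau,g_\tau)$. The Cauchy–Schwarz inequality gives the Hansen–Jagannathan bound

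$$s_\tau^2\le E(Z_\tau^2)-1\le K-1. \tag{3.9}$$

On the other hand, because $1\le KH_\tau\le K$,

$$(Z_\tau-Y_\tau)(KY_\tau-Z_\tau)=Y_\tau^2(KH_\tau-1)(K-KH_\tau)\ge0.$$

Expanding and taking expectations, we obtain

$$E(Z_\tau^2)+K\,E(Y_\tau^2)\le(K+1)E(Z_\tau Y_\tau)=K+1.$$

Together with (3.9), this proves (3.7). □

## 4. Strategy and the Efficient Frontier of the Original Problem

For $\gamma>0$, consider the uninformed strategy

$$\hat u_t^{\gamma}=r_t^0\big[B_t(x_0+\gamma)-x_t\big]\,E_t[H_{t+1}R_tR_t']^{+}E_t[H_{t+1}R_t]. \tag{4.1}$$

By induction, its gain is $g_t=\gamma G_t$, where $G=1-Y$. Like the strategy of [5], it is affine in wealth, but it contains no exit probabilities. In terms of $G$, inequality (3.7) reads

$$2E(G_\tau)-E(G_\tau^2)\ge\frac{s_\tau^2}{K}. \tag{4.2}$$

**Theorem 4.1.** *Suppose that Assumption 2.2 holds and interest is zero. In every exit scenario,*

$$\Gamma_\tau\big(\hat u^{1/(2\omega)}\big)\ge\frac1K\,\Gamma_\tau^*. \tag{4.3}$$

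*If $s_\tau>0$, then for every $\gamma>0$ the wealth under $\hat u^\gamma$ satisfies $E(x_\tau)>x_0$ and*

$$\operatorname{Var}(x_\tau)\le(K-s_\tau^2)\,\frac{(E(x_\tau)-x_0)^2}{s_\tau^2}. \tag{4.4}$$

*Thus its variance is at most $K-s_\tau^2$ times the variance on the efficient frontier (2.4) at the same mean.*

*Proof.* For $\gamma=1/(2\omega)$, inequality (4.2) gives

$$\Gamma_\tau(\hat u^\gamma)\ge\gamma E(G_\tau)-\omega\gamma^2E(G_\tau^2)=\frac{2E(G_\tau)-E(G_\tau^2)}{4\omega}\ge\frac{s_\tau^2}{4\omega K}.$$

This is (4.3). If $s_\tau>0$, then (4.2) implies $E(G_\tau)>0$ and

$$\frac{(E(G_\tau))^2}{E(G_\tau^2)}\ge2E(G_\tau)-E(G_\tau^2)\ge\frac{s_\tau^2}K.$$

Rearranging gives (4.4). □

We now turn to nominal wealth, as in [5]. Let $\overline B$ and $\underline B$ be the largest and smallest of $B_1,\dots,B_T$, and put

$$\beta=\overline B/\underline B,\qquad \delta=2\omega|x_0|(\overline B-\underline B). \tag{4.5}$$

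**Theorem 4.2.** *Suppose that Assumption 2.2 holds and $\delta<1$, and let $\gamma=(1-\delta)/(2\omega\overline B)$. In the independent scenario, for every distribution of $\tau$,*

$$\Gamma_\tau(\hat u^\gamma)\ge\frac{1-\delta}{(1+\delta)\beta K}\,\Gamma_\tau^*. \tag{4.6}$$

*Proof.* Write $p_t=\Pr\{\tau=t\}$, $W_t=B_tg_t$ and $\xi_t=1-2\omega x_0(B_t-E(B_\tau))$. Then $1-\delta\le\xi_t\le1+\delta$. Expanding the variance of $x_\tau=x_0B_\tau+W_\tau$ gives

$$\Gamma_\tau(u)=E(\xi_\tau W_\tau)-\omega\operatorname{Var}(W_\tau). \tag{4.7}$$

On $\{\tau=t\}$, an informed strategy coincides with an $\mathcal F$-adapted one. By independence,

$$|E(W_t\mid\tau=t)|\le s_t\operatorname{Var}(W_t\mid\tau=t)^{1/2}.$$

Since $\operatorname{Var}(W_\tau)\ge\sum_tp_t\operatorname{Var}(W_t\mid\tau=t)$, maximizing term by term in (4.7) yields

$$\Gamma_\tau^*\le\sum_tp_t\frac{\xi_t^2s_t^2}{4\omega}. \tag{4.8}$$

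For $\hat u^\gamma$, we use $2\omega\gamma B_t\le1-\delta\le\xi_t$ and then (4.2) at each date:

$$\begin{aligned}\Gamma_\tau(\hat u^\gamma)&\ge\sum_tp_t\big[\gamma B_t\xi_tE(G_t)-\omega\gamma^2B_t^2E(G_t^2)\big]\\&\ge\sum_tp_t\frac{\gamma B_t\xi_t}{2}\big[2E(G_t)-E(G_t^2)\big]\ge\sum_tp_t\frac{2\omega\gamma B_t}{K\xi_t}\cdot\frac{\xi_t^2s_t^2}{4\omega}.\end{aligned}$$

Finally, $2\omega\gamma B_t/\xi_t\ge(1-\delta)/((1+\delta)\beta)$. Comparison with (4.8) completes the proof. □

To show that these bounds are sharp, we need a formula for two-point returns. Suppose that, given $\mathcal F_t$, a scalar $R_t$ takes two values with probabilities $P_1,P_2$, and would have mean zero under probabilities $\pi_1,\pi_2$. Suppose that $H$ takes the corresponding values $H^{(1)},H^{(2)}>0$. The values of $1-aR_t$ range over all pairs with $\pi_1y_1+\pi_2y_2=1$, so the Cauchy–Schwarz inequality gives

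$$\frac1{\Phi_t(H)}=\frac{\pi_1^2}{P_1H^{(1)}}+\frac{\pi_2^2}{P_2H^{(2)}}. \tag{4.9}$$

**Theorem 4.3.** *Let $K>1$ and $0<\kappa<K-1$. The markets below have one risky asset and satisfy Assumption 2.2.*

*(a) There are two-period markets with zero interest, $s_1>0$ and $s_2^2$ arbitrarily close to $\kappa$, in which every uninformed strategy with $E(g_1)\ge0$ and $E(g_2)>0$ satisfies*

$$\operatorname{Var}(g_2)\ge\frac{K-\kappa}{\kappa}\,(E(g_2))^2. \tag{4.10}$$

*Hence no uninformed strategy can improve on (4.3) or (4.4) in all markets, even if the exit time is known to be either $\tau\equiv1$ or $\tau\equiv2$.*

*(b) For all $\beta>1$ and $\delta\ge0$, there are a three-period market and an initial wealth with these parameters, and with $\Gamma_2^*>0$, such that the following holds. Every uninformed strategy with $\Gamma_\tau(u)\ge0$ for all independent $\tau$ satisfies*

$$\Gamma_2(u)\le\frac{4\max(1-\delta,0)}{\beta(K-\kappa)}\,\Gamma_2^*. \tag{4.11}$$

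*Hence the constant in (4.6) is optimal within a factor $4(1+\delta)<8$, and no positive constant is valid when $\delta\ge1$.*

*Proof.* (a) Let $A$ be an event of probability $q=\kappa/(K-1)$, and let $\zeta_1,\zeta_2$ be fair signs, with $A,\zeta_1,\zeta_2$ independent. For small $\varepsilon\ge0$, set

$$R_0=1_A-q+\varepsilon,\qquad R_1=\sqrt{K-1}\,1_A+\zeta_1,$$

and use the filtration generated by the returns. Then $L_1=1/K$ on $A$ and $L_1=1$ elsewhere. By (4.9),

$$1+s_2^2=\frac1{L_0}=\frac{K(q-\varepsilon)^2}{q}+\frac{(1-q+\varepsilon)^2}{1-q}\longrightarrow1+\kappa<K\qquad(\varepsilon\to0).$$

Also $E(L_1R_0)\to-q(1-q)(1-1/K)<0$. So for small $\varepsilon$, Assumption 2.2 holds and $E(L_1R_0)<0$.

If $v_0\ge0$, then (3.2) gives, for every $c\ge0$,

$$E(1-cg_2)^2\ge E[L_1(1-cv_0R_0)^2]\ge E(L_1)=1-\frac\kappa K.$$

When $E(g_2)>0$, minimizing over $c$ gives $(E(g_2))^2/E(g_2^2)\le\kappa/K$, which is (4.10). For $\varepsilon>0$ we have $s_1>0$, and $E(g_1)\ge0$ is equivalent to $v_0\ge0$.

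Any strategy with a positive guarantee has $E(g_1)\ge0$. By (4.10), it then has $\Gamma_2(u)\le\kappa/(4\omega(K-\kappa))$, whereas $\Gamma_2^*\to\kappa/(4\omega)$. Letting $\varepsilon\to0$ proves that (4.4) is sharp, and then letting $\kappa\to0$ proves that (4.3) is sharp.

(b) Take $\varepsilon=0$ and add a third period with $R_2=\zeta_2$. Let $r_0^0=r_1^0=1$, $r_2^0=\beta$ and $x_0=\delta/(2\omega(\beta-1))$. Then $\Gamma_2^*=\kappa/(4\omega)$.

The condition $\Gamma_1(u)\ge0$ forces $v_0=0$. Put $\mu=E(g_2)=E(g_3)$. Since $\Gamma_2(u)\le\mu$, we may assume $\mu>0$. The argument for (4.10) then gives

$$\operatorname{Var}(g_3)\ge\operatorname{Var}(g_2)\ge\frac{K-\kappa}{\kappa}\mu^2.$$

Let $\tau=3$ with probability $\eta$, and $\tau=1$ otherwise. Then $\xi_3=1-(1-\eta)\delta$, and (4.7) implies

$$0\le\Gamma_\tau(u)\le\eta\Big[\xi_3\beta\mu-\omega\beta^2\frac{K-\kappa}{\kappa}\mu^2\Big].$$

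Dividing by $\eta\mu$ and letting $\eta\to0$, we find $\mu\le(1-\delta)\kappa/(\omega\beta(K-\kappa))$. This proves (4.11). The last assertion follows by letting $\kappa\to0$. □

The constant $K$ can grow exponentially with $T$. The next result shows that, for fixed risk aversion, a loss of this size is not peculiar to the markets just constructed.

**Theorem 4.4.** *Suppose that interest is zero and all one-period conditional Sharpe ratios are at most $h$. Every uninformed strategy with $\Gamma_t(u)\ge0$ for $t=1,\dots,T$ satisfies*

$$\Gamma_T(u)\le\frac{h^2T^2}{\omega}. \tag{4.12}$$

*In particular, suppose that each $R_t$ is independent of $\mathcal F_t$ with maximal Sharpe ratio $h>0$, and take $K=(1+h^2)^T$. Then the best fraction of $\Gamma_\tau^*$ attainable in all scenarios lies between $1/K$ and $4h^2T^2/(K-1)$.*

*Proof.* Let $\mu_t=E(g_t)$, so that $\mu_t\ge\omega\operatorname{Var}(g_t)\ge0$. Then

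$$\mu_{t+1}-\mu_t\le h\,E\sqrt{\operatorname{Var}(g_{t+1}\mid\mathcal F_t)}\le h\sqrt{\operatorname{Var}(g_{t+1})}\le h\sqrt{\mu_{t+1}/\omega}.$$

It follows that $\sqrt{\mu_{t+1}}-\sqrt{\mu_t}\le h/\sqrt\omega$. Summing gives $\mu_T\le h^2T^2/\omega$, and hence (4.12). In the independent case, $L_t=(1+h^2)^{t-T}$ and $\Gamma_T^*=(K-1)/(4\omega)$. Combining this with (4.3) proves the last claim. □

*Remark 4.5.* Assumption 2.2 fails for the Gaussian AR(1) returns of [5, Section 6], whose conditional Sharpe ratios are unbounded. For any market with $L_0>0$, we may choose $K\ge1/L_0$ and set the excess returns to zero from the first time at which $L_t<1/K$. The modified opportunity process is at least $L_t$ before that time and equals 1 afterward. Our results apply to this market, with the informed investor subject to the same trading stop.

## 5. Extension to Myopic Strategies and Partially Known Distributions

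The myopic strategy $\tilde u^\gamma$ is (4.1) with $H_{t+1}$ replaced by 1. It needs only one-period conditional moments, and uses neither $T$ nor $K$. Its gain is $\gamma(1-\tilde Y_t)$, where $\tilde Y_t=\prod_{j<t}(1-R_j'a_j(1))$.

**Theorem 5.1.** *Suppose that Assumption 2.2 holds and interest is zero. In every exit scenario,*

$$\Gamma_\tau\big(\tilde u^{1/(2\omega)}\big)\ge\frac{1}{2K-1}\,\Gamma_\tau^*. \tag{5.1}$$

*For $K>1$, no larger constant is valid over all markets, even if $\tau\equiv T$ and $\gamma$ is chosen optimally.*

*Proof.* Let $\Phi_t^{\mathcal G}$ be the operator (2.5) formed with $\mathcal G_t$, for which Lemma 3.1 holds in the same way. Define backward $k_t=1$ on $\{\tau\le t\}$, and $1/k_t=\Phi_t^{\mathcal G}(1/k_{t+1})$ on $\{\tau>t\}$. By monotonicity, $1\le k_t\le1/L_t\le K$. By (3.2), every informed strategy satisfies $E(1-g_\tau)^2\ge E(1/k_0)\ge1/E(k_0)$. Therefore

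$$s_\tau^2\le E(k_0)-1. \tag{5.2}$$

Put $\varphi(k)=(2K-k)/(2K-1)$. On $[1,K]$, the function $\varphi$ is positive and decreasing, and $k\varphi(k)$ is increasing. We claim that $\varphi(k_t)\tilde Y_{t\wedge\tau}^2$ is a supermartingale.

It suffices to work on $\{\tau>t\}$. Write

$$X=1-R_t'a_t(1),\qquad d=\Phi_t(1)\in[1/K,1],\qquad \bar k=\frac{E[X^2k_{t+1}\mid\mathcal G_t]}{d}\in[1,K].$$

Since $\varphi$ is affine, $E[X^2\varphi(k_{t+1})\mid\mathcal G_t]=d\,\varphi(\bar k)$.

Let $b$ be the minimizer defining $\Phi_t^{\mathcal G}(1/k_{t+1})$. By (3.1), $d=E[X(1-R_t'b)\mid\mathcal G_t]$. The Cauchy–Schwarz inequality with weights $k_{t+1}$ and $1/k_{t+1}$ gives $d^2\le d\bar k/k_t$, that is, $d\le\bar k/k_t$.

If $k_t\le\bar k$, then $d\,\varphi(\bar k)\le\varphi(\bar k)\le\varphi(k_t)$. If $k_t>\bar k$, then $d\,\varphi(\bar k)\le\bar k\varphi(\bar k)/k_t\le\varphi(k_t)$. This proves the claim.

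Since $\varphi(k_T)=1$, the claim and (5.2) give

$$1-E(\tilde Y_\tau^2)\ge\frac{E(k_0)-1}{2K-1}\ge\frac{s_\tau^2}{2K-1}.$$

Now (5.1) follows as in Theorem 4.1.

For sharpness, fix $c\in(1,K)$ and let $\pi=(K/c-1)/(K-1)\in(0,1)$. The first return is $1_A-q$, where $\Pr(A)=q$, and the market is *active* on $A$. There follow $N$ stages of two periods each.

- In an active stage, the first return is $\sqrt{c-1}$ plus a fair sign. The second is $1_D-\pi$, where $\Pr(D)=\pi$. The market remains active exactly when $D$ occurs.
- Once the market is inactive, all further returns are fair signs.

All signs and events are independent, and the filtration records the returns and the active state.

Let $m_j$ be the value of $1/L$ at the start of an active stage when $j$ stages remain. By (4.9),

$$m_0=1,\qquad m_j=c(\pi m_{j-1}+1-\pi).$$

This recursion has fixed point $K$ and slope $c\pi<1$, so $m_j\uparrow K$. At the other dates, $1/L$ is a convex combination of 1 and some $m_j$. Thus Assumption 2.2 holds, and $s_T^2=q(m_N-1)$.

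Each active stage multiplies $\tilde Y$ by an independent factor whose mean and second moment both equal $1/c$. Hence $E(\tilde Y_T)=E(\tilde Y_T^2)=1-\theta$, where

$$\theta=q(1-M_N),\qquad M_0=1,\qquad M_j=\frac{\pi M_{j-1}+1-\pi}{c}.$$

The squared Sharpe ratio of the myopic strategy is therefore $\theta/(1-\theta)$. Moreover,

$$\lim_{N\to\infty}(1-M_N)=\frac{c-1}{c-\pi}=\frac{K-1}{K+K/c-1}.$$

The best fraction over $\gamma$ equals $\theta/((1-\theta)s_T^2)$. Letting $q\to0$, then $N\to\infty$, and then $c\to1$, this fraction tends to $1/(2K-1)$. □

We next allow partial knowledge of the law of an independent exit time. Write $J_p$ for the objective under the law $p$, and let $V(p)=\sup_uJ_p(u)$ over $\mathcal F$-adapted strategies with square-integrable gains. The following consequence of a standard minimax theorem links our setting to [5]. It places no restriction on $\delta$.

**Theorem 5.2.** *Suppose that Assumption 2.2 holds. Let $\mathcal P$ be a nonempty compact convex set of exit laws, each with $p_T>0$. Then $V$ has a minimizer $p^*\in\mathcal P$. The problem for the known law $p^*$ has an optimal strategy $u^*$, whose wealth process is unique, and*

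$$\min_{p\in\mathcal P}J_p(u^*)=\max_u\min_{p\in\mathcal P}J_p(u)=V(p^*). \tag{5.3}$$

*Proof.* The function

$$J_p(u)=\sum_tp_tE(x_t-\omega x_t^2)+\omega\Big(\sum_tp_tE(x_t)\Big)^2$$

is continuous and convex in $p$, and it is concave in $u$. Fan's theorem [24] states that $\min_p\sup_u=\sup_u\min_p$ for such a function when $p$ ranges over a compact convex set and $u$ over a convex set. The common value $V(p^*)$ is finite by (4.8), whose proof does not use $\delta<1$.

Choose $u^j$ with $\min_pJ_p(u^j)\to V(p^*)$. Then $J_{p^*}(u^j)\to V(p^*)$. Under $p^*$,

$$J_{p^*}\Big(\frac{u^i+u^j}2\Big)=\frac{J_{p^*}(u^i)+J_{p^*}(u^j)}2+\frac\omega4\operatorname{Var}(x_\tau^i-x_\tau^j), \tag{5.4}$$

so the last variance tends to zero. Since $s_T^2\le K-1$, it is at least $p_T^*B_T^2E(g_T^i-g_T^j)^2/K$. By (3.3), each sequence $(g_t^j)_j$ is Cauchy in $L^2$.

Put $Q_t=E_t[R_tR_t']^{1/2}$. Then $Q_tv_t^j$ converges in $L^2$ to some $z_t$ in the range of $Q_t$. The positions $v_t=Q_t^+z_t$ define a strategy $u^*$ with the limiting gains. Thus $J_p(u^*)=\lim_jJ_p(u^j)\ge V(p^*)$ for every $p\in\mathcal P$. This proves (5.3) and the optimality of $u^*$ for $p^*$. Uniqueness follows from (5.4) by the same estimate. □

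*Remark 5.3.* When $\mathcal P$ is a single point, (5.3) is the problem solved in [5]. For nondegenerate returns, $u^*$ is in general the strategy of [5, Theorem 5.1] evaluated at the least favorable law $p^*$.

## 6. Numerical Example

Take $T=2$, zero interest and $\omega=1/2$. Let $R_0=1$ with probability $3/4$, and $R_0=-1$ otherwise. The second return has conditional variance 2. Its conditional mean is 2 after a rise and 0 after a fall.

Then $L_1=1/3$ after a rise, $L_1=1$ after a fall, and $L_0=1/2$. Thus $K=3$, $\Gamma_1^*=1/6$ and $\Gamma_2^*=1/2$. Lemma 3.2 gives $\alpha_0=1/4$, so $H_1=1/3$ after a rise and $H_1=1/2$ after a fall. Direct calculation yields the following comparison.

| Strategy | First position | $\Gamma_1/\Gamma_1^*$ | $\Gamma_2/\Gamma_2^*$ |
|---|---|---|---|
| Optimal for $\tau\equiv1$, then riskless | $2/3$ | $1$ | $1/3$ |
| Optimal for $\tau\equiv2$ | $0$ | $0$ | $1$ |
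| Myopic, $\gamma=1$ | $1/2$ | $15/16$ | $5/8$ |
| Strategy (4.1), $\gamma=1$ | $1/3$ | $3/4$ | $25/36$ |

In the strategy that is optimal for the later date, the hedging demand cancels the entire first position, so an early exit yields nothing. Strategy (4.1) hedges only in part. It retains more than 69% at both dates, against the general guarantee of one third.

## 7. Conclusion

We have removed the assumption that the exit distribution is known from the multi-period mean-variance problem with serially correlated returns. When conditional Sharpe ratios are at most $S$ and interest is zero, or wealth is discounted, the best fraction of the optimal gain that can be guaranteed over all markets and nonanticipating exit times is exactly $1/(1+S^2)$. Strategy (4.1) attains it, while the myopic strategy guarantees exactly $1/(1+2S^2)$. For nominal wealth and independent exit times, a positive guarantee over all such markets exists precisely when $\delta<1$. In that case we have determined the best constant within a factor of eight, and its exact value with nonzero interest remains open.
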